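# The gain required by disturbance-insensitive symmetry-based observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers built on asymptotic symmetries can attenuate disturbances to any level once the group parameter, and with it the gain $\omega$, is large enough. We ask which plants can be treated in this way, and at what gain. We consider smooth time-invariant plants with independent, disturbance-free outputs, and one-parameter groups that dilate time and act on the other variables independently of time. Suppose that near some point the plant is not equivalent to chains of integrators perturbed at their ends. We prove that the attenuation certified by the design then decays more slowly than every power of $\omega$. For hyperbolic groups, or with a single output, it does not tend to zero at all. We next construct a four-state polynomial plant that has no such form and yet meets all the hypotheses of the design, through a non-hyperbolic group. For this plant, every admissible group and every constant stabilizing injection matrix leave an actual disturbance-to-error gain of at least $c(\ln\omega)^{-5}$. Our group attains $O((\ln\omega)^{-1/2})$, and a two-parameter group attains $O(1/\omega)$.

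## I. Introduction

State estimation under unknown bounded disturbances is well understood for chains of integrators perturbed in their last equations. High-gain observers (HGO: [2], [3]) of gain $\omega$ leave an error of order $1/\omega$, and sliding-mode observers (SLO: [4]) leave none. Both extend to certain non-Lipschitz triangular forms ([5]). The linear plants that allow exact decoupling are characterized in [6], and nonlinear plants are treated by successive differentiation in [7].

Symmetries entered observer design through invariant observers ([8]) and homogeneity ([9]). Battilotti [1] developed a framework in which a nonlinear one-parameter group contracts the state and rescales time, so that the transformed plant approaches a linear one. If the limit has an input-insensitive linearization, Theorem 7.1 of [1] makes the estimation error arbitrarily small. That theorem gives no rate. In the example which illustrates it, the group is a linear dilation and the plant is already a perturbed chain of integrators. This leaves open whether nonlinear groups give insensitive observers for any other plants, and what they cost. We know of no earlier converse theorem or lower bound for this design.

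Our results, for the plants (1) and the time-independent group actions (2), are the following:

- in Section III we extract from the hypotheses of [1] three weaker assumptions, together with an index that controls the certified attenuation,

- in Section IV we prove that power-law decay of this index forces the classical chain form around every point (Theorem 4.1). For hyperbolic groups or a single output, any decay forces it. Consequently, for a generic linearization with $n$ states and $m$ disturbances, an insensitive design needs at least $\sqrt{2mn}-m$ outputs (Corollary 4.1),

- in Section V we show that the framework nevertheless reaches beyond the chain form. We give a plant that satisfies the hypotheses of [1, Theorem 7.1] with an insensitive limit, although its state is not a Lipschitz function of any number of output derivatives (Theorem 5.1),

- in Section VI we bound the actual error on this plant from below, for all admissible groups. Attenuation $\varepsilon$ requires $\omega\ge\exp(c\,\varepsilon^{-1/5})$ (Theorem 6.1). With a second group parameter, gains polynomial in $1/\varepsilon$ suffice (Theorem 6.2).

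The plants under study are

$$\dot x=F(x,d),\qquad y=H(x),\tag{1}$$

with state $x\in\mathbb R^n$, disturbance $d\in\mathbb R^m$ and output $y\in\mathbb R^q$. The maps $F,H$ are $C^\infty$, with $F(0,0)=0$ and $H(0)=0$, and $H$ is a surjective submersion. Proofs are collected in the Appendix.

## II. Notation

▶ (*derivatives*). A prime denotes a Jacobian and $L_f$ the Lie derivative along $f$. The vectors $e_i$ form the standard basis.

▶ (*constants*). The letters $c,M$ denote positive constants that may change from line to line. They may depend on the plant, the group and the injection matrix, but not on the group parameters.

▶ (*weights*). Let $G$ be the Jacobian at the origin of a vector field vanishing there. Its *weights* are the numbers $w=-\operatorname{Re}\lambda$, where $\lambda$ is an eigenvalue of $G$. We write $E_w$ for the corresponding real spectral subspace, $G_w$ for the restriction of $G$ to it, and $z_w$ for the component of $z$ in it. Blocks of matrices are ordered by increasing weight, and $\partial_w=\partial/\partial z_w$.

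## III. Admissible groups and their gain

### A. Stationary groups

We call a smooth one-parameter group *stationary* if it is defined everywhere for $\mathfrak p\ge0$ and has the form

$$\Psi_{\mathfrak p}(t,x,d,y)=\big(\omega t,\ \Psi^x_{\mathfrak p}(x),\ \Psi^d_{\mathfrak p}(x,d),\ \Psi^y_{\mathfrak p}(y)\big),\qquad \omega=e^{\gamma\mathfrak p}.\tag{2}$$

All the groups used in the examples of [1] for infinite-time convergence are stationary. Put $T_{\mathfrak p}=(\Psi^x_{\mathfrak p})'$ and define the transformed undisturbed plant by

$$F_{\mathfrak p}(\Psi^x_{\mathfrak p}(x))=\omega^{-1}T_{\mathfrak p}(x)F(x,0),\qquad H_{\mathfrak p}(\Psi^x_{\mathfrak p}(x))=\Psi^y_{\mathfrak p}(H(x)).$$

Where their saturations are inactive, the semiglobal observers of [1, Theorems 5.1 and 7.1] with a constant injection matrix $K$ read

$$\dot\chi=\omega\big[F_{\mathfrak p}(\chi)+K\big(\Psi^y_{\mathfrak p}(y)-H_{\mathfrak p}(\chi)\big)\big],\qquad \hat x=\Psi^x_{-\mathfrak p}(\chi).\tag{3}$$

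We therefore call $\omega$ the *gain*. The error analysis of [1] bounds the disturbance term in the transformed coordinates and multiplies it by a bound on the Jacobian of the inverse transformation. This suggests the *sensitivity index*

$$\beta_{\mathfrak p}(x,d)=\omega^{-1}\,\|T_{\mathfrak p}(x)^{-1}\|\,\big\|T_{\mathfrak p}(x)\big(F(x,d)-F(x,0)\big)\big\|.\tag{4}$$

### B. Assumptions

***Assumption A.1***: $\gamma>0$, and $\Psi^x_{\mathfrak p},\Psi^y_{\mathfrak p}\to0$ uniformly on bounded sets as $\mathfrak p\to+\infty$. ◀

***Assumption A.2***: There is a detectable pair $(C_\infty,A_\infty)$ such that $F_{\mathfrak p}'(\Psi^x_{\mathfrak p}(x))\to A_\infty$ and $H_{\mathfrak p}'(\Psi^x_{\mathfrak p}(x))\to C_\infty$, uniformly for $x$ in bounded sets. ◀

***Assumption A.3***: For each $(x,d)$, $\beta_{\mathfrak p}(x,d)$ is bounded as $\mathfrak p\to+\infty$. ◀

Under A.1 the origin is an asymptotically stable zero of the generators of $\Psi^x$ and $\Psi^y$. Their Jacobians $G$ and $G^y$ at the origin thus have nonnegative weights.

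**Definition 3.1.** A stationary group is *admissible* if it satisfies A.1–A.3. It is *insensitive* if moreover $\beta_{\mathfrak p}(x,d)\to0$ for each $(x,d)$. A group satisfying A.1 is *hyperbolic* if all the weights of $G$ are positive. ◀

Since $\beta_{\mathfrak p}\ge\omega^{-1}\|F(x,d)-F(x,0)\|$, the condition $\gamma>0$ is necessary for $\beta_{\mathfrak p}\to0$ whenever $F$ depends on $d$.

In the next statement $\mu,\lambda,\xi,B_\infty$ have the meaning they have in [1]. The function $\mu$ is the radius to which the state is contracted, and $B_\infty$ is the disturbance matrix of the linearized limit. The number

$$\phi(\mathfrak p)=\lambda(\mu(\mathfrak p),\mathfrak p)+\xi(\mu(\mathfrak p))$$

bounds the mismatch between the Jacobian of the transformed plant and that linearization. It tends to zero.

**Proposition 3.1.** Let a stationary group with $\gamma>0$ be global, or linear in $d$. If it satisfies Assumptions AVS.1, S.2, S.3, AVS.4 and AVS.5 of [1], then it is admissible, and for each $(x,d)$

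$$\beta_{\mathfrak p}(x,d)=O\big(\|B_\infty\|+\phi(\mathfrak p)\big).\tag{5}$$

In particular it is insensitive if $B_\infty=0$. The same holds for exact symmetries satisfying S.1–S.5 of [1], with $\lambda=0$. ◀

**Remark 3.1.** When the linearized limit is input-insensitive, the tuning procedure of [1] certifies attenuation $\varepsilon$ by making the mismatch $O(\varepsilon)$. By (5), a lower bound on $\beta_{\mathfrak p}$ is a lower bound on the attenuation certified at gain $\omega$.

## IV. Power-law attenuation forces the chain form

**Definition 4.1** (*Chain form*). The plant (1) has a *chain form at* $x_0$ if there are smooth functions $Y_1,\dots,Y_q$ near $H(x_0)$ and integers $\nu_j\ge0$ with sum $n$ such that

$$z_{j,i}=L^i_{F(\cdot,0)}(Y_j\circ H),\qquad 0\le i<\nu_j,$$

are coordinates near $x_0$, and $\dot z_{j,i}=z_{j,i+1}$ holds there for all $i<\nu_j-1$ and all $d$. ◀

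This is the standard form for HGOs and SLOs. Nonlinearities and disturbances appear only in the last equation of each chain.

**Theorem 4.1.** Let a stationary group satisfy A.1 and A.2, and suppose that (1) fails to have a chain form at some point. Then there is a pair $(x,d)$ such that:

(i) $\omega^\alpha\beta_{\mathfrak p}(x,d)\to+\infty$ for every $\alpha>0$;

(ii) if the group is hyperbolic, or if $q=1$, then $\liminf_{\mathfrak p\to+\infty}\beta_{\mathfrak p}(x,d)>0$.

Conversely, suppose that (1) has a chain form on all of $\mathbb R^n$ in which $z$ and $Y$ are diffeomorphisms of $\mathbb R^n$ and $\mathbb R^q$ fixing the origin. Then some hyperbolic group is admissible with $\beta_{\mathfrak p}(x,d)=O(1/\omega)$ for each $(x,d)$. ◀

Hence, for a plant without a chain form, the gain prescribed by an insensitive design exceeds every power of $1/\varepsilon$ as $\varepsilon\to0$. Part (ii) also has a consequence for groups that need not be hyperbolic.

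**Corollary 4.1.** Let $(A,B,C)$ be the linearization of (1) at the origin, with $m\ge1$. Assume that $[CB\ \ CAB\ \cdots\ CA^{k-1}B]$ has rank $\min\{q,km\}$ for every $k\ge1$, as is generically the case. If an insensitive group exists, then

$$n\le\sum_{k\ge0}\max\{q-km,0\},\qquad\text{and therefore}\qquad q\ge\sqrt{2mn}-m.\quad◀$$

For comparison, a generic linear plant with $m+1$ outputs has no invariant zeros and satisfies $\operatorname{rank}CB=m$. It then has an exact unknown-input observer by [6].

## V. A symmetry beyond the chain form

Theorem 4.1 leaves room only for non-hyperbolic groups acting on plants with several outputs. This case does occur.

**Example 5.1.** Consider

$$\dot x_1=0,\quad \dot x_2=x_4+x_1d_1,\quad \dot x_3=x_1^2d_1,\quad \dot x_4=d_2,\qquad y=(x_1,x_2,x_3).\tag{6}$$

The derivative of $x_2-x_3/x_1$ equals $x_4$, but this function is singular at $x_1=0$. We regularize $1/x_1$, a standard device for ill-posed problems, and arrange for the regularizations to form a group of symmetries.

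Let $k(a)=a^2/(1+a^2)$, let $a_s$ solve $\partial_sa_s=-a_sk(a_s)$ with $a_0=a$, and put

$$\rho_s(a)=\exp\Big(-\int_0^sk(a_r)\,dr\Big),\qquad\text{so that}\quad a_s=\rho_s(a)\,a .$$

With $\rho=\rho_s(x_1)$, define $\Psi_{\mathfrak p,s}$ by $\tilde t=e^{4\mathfrak p}t$, $\tilde d=e^{-5\mathfrak p}d$, $\tilde y=(\tilde x_1,\tilde x_2,\tilde x_3)$ and

$$\tilde x=\Big(\rho x_1,\ \ e^{-\mathfrak p}\big(x_2-\tfrac{1-\rho}{x_1}x_3\big),\ \ e^{-\mathfrak p}\rho^2x_3,\ \ e^{-5\mathfrak p}x_4\Big).\tag{7}$$

The maps $\Psi_{0,s}$ form the flow of the smooth complete vector field

$$-k(x_1)\Big(x_1\frac{\partial}{\partial x_1}+2x_3\frac{\partial}{\partial x_3}\Big)-\frac{x_1x_3}{1+x_1^2}\frac{\partial}{\partial x_2}.\tag{8}$$

They commute with the dilations $\Psi_{\mathfrak p,0}$, so (7) is a global two-parameter group. Substitution gives, with $\omega=e^{4\mathfrak p}$,

$$\frac{d\tilde x}{d\tilde t}=\big(0,\ \ \tilde x_4+\tilde x_1\tilde d_1,\ \ \tilde x_1^2\tilde d_1,\ \ \omega^{-1}\tilde d_2\big).\tag{9}$$

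In particular (8) generates an exact symmetry of (6), and this symmetry drives the coefficients of $d_1$ to zero. ◀

**Theorem 5.1.** The plant (6) has no chain form at the origin. Nevertheless, the one-parameter group $\Psi_{\mathfrak p,\mathfrak p}$ satisfies Assumptions AVS.1, S.2, S.3, AVS.4 and AVS.5 of [1], with $B_\infty=0$ and $D_\infty=0$. ◀

By Theorem 4.1(ii), no hyperbolic group is insensitive for (6). This excludes all dilations with positive weights, in any smooth coordinates. The nonlinear groups allowed in [1] are thus strictly more powerful than dilations.

## VI. The price of a single parameter

### A. A lower bound on the actual error

Theorem 4.1 concerns what the design certifies. For (6) we can bound the error itself.

Fix an admissible group and a matrix $K$ such that $A_\infty-KC_\infty$ is Hurwitz. Consider any observer that coincides with (3) whenever $\chi$ lies in the image of the unit ball under $\Psi^x_{\mathfrak p}$. The saturated observers of [1] have this property for large $\mathfrak p$. Let $\mathcal G(\omega)$ be the infimum of the numbers $g$ such that

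$$\limsup_{t\to+\infty}\|x(t)-\hat x(t)\|\le g\,\sup_{t\ge0}\|d(t)\|$$

for every initial state of the observer and every solution of (6) with $\sup_t\|(x(t),d(t))\|\le1$.

**Theorem 6.1.** For every admissible group of (6) and every such $K$ there is $c>0$ such that, for all large $\omega$,

$$\mathcal G(\omega)\ge c\,(\ln\omega)^{-5}.\quad◀$$

### B. Upper bounds with one and two parameters

Let $A=e_2e_4^\top$ and $C=[I_3\ \ 0]$, and let $A-KC$ be Hurwitz. By (9), the filter associated with (7) is

$$\dot\chi=\omega\big[A\chi+K\big(\Psi^y_{\mathfrak p,s}(y)-C\chi\big)\big].\tag{10}$$

**Theorem 6.2.** (i) For $s=\mathfrak p$, the observer of [1] satisfies $\mathcal G(\omega)\le M(\ln\omega)^{-1/2}$ for all large $\omega$.

(ii) For $s=\omega^2\ge1$, the filter (10) with the estimate $\hat x=(y,e^{5\mathfrak p}\chi_4)$ has disturbance-to-error gain at most $M/\omega$ on the same solutions. Its coefficients, and the Lipschitz constant of $\Psi^y_{\mathfrak p,s}$ on the unit ball, are bounded by a polynomial in $\omega$. ◀

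**Remark 6.1.** Multi-parameter groups are mentioned in [1] as a direct extension of the theory. Theorems 6.1 and 6.2 show that the extension changes the cost from $\exp(\varepsilon^{-\Theta(1)})$ to a polynomial in $1/\varepsilon$. A single parameter ties the slow regularization (8) to an exponentially fast clock.

## VII. Conclusions

Within the class of stationary groups, a power-law certificate of insensitivity is available only for plants that are locally in the classical chain form. Non-hyperbolic groups reach further plants. On the plant (6), however, every admissible one-parameter design with fixed injection matrix needs a gain exponential in a power of $1/\varepsilon$. We have not determined that power, whose best value lies between $1/5$ and $2$. Groups acting on the state in a time-dependent way are not covered by our lower bounds.

## Appendix: Proofs of the main results

In the proofs of Theorem 4.1, Corollary 4.1 and Theorem 6.1 we rescale the parameter so that $\gamma=1$, that is, $\omega=e^{\mathfrak p}$.

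The first lemma straightens the strong stable foliations of a contracting flow. Its proof is the graph transform argument of [10]. We include it because zero weights must be allowed.

**Lemma A.1.** Let $\varphi_{\mathfrak p}$ be the flow of a smooth vector field $g$, defined for $\mathfrak p\ge0$ and tending to $0$ uniformly on bounded sets. Put $G=g'(0)$. There is a smooth chart at the origin, tangent to the identity, in which $g_w$ depends only on the $z_v$ with $v\le w$. In this chart, uniformly for $z$ near $0$,

$$\varphi_{\mathfrak p}'(z)=(I+R_{\mathfrak p})\Lambda_{\mathfrak p},\qquad \Lambda_{\mathfrak p}=\operatorname{diag}_w\{\Lambda_{\mathfrak p,w}\},\qquad\Lambda_{\mathfrak p,w}=e^{-w\mathfrak p}\Theta_{\mathfrak p,w},\tag{11}$$

where $R_{\mathfrak p}$ is strictly block lower triangular, $R_{\mathfrak p}\to0$, and

$$\partial_{\mathfrak p}\Theta_{\mathfrak p,w}=\big(G_w+wI+O(\|\varphi_{\mathfrak p}(z)\|)\big)\Theta_{\mathfrak p,w},\qquad\Theta_{0,w}=I.\tag{12}$$

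In particular $\|\Theta_{\mathfrak p,w}^{\pm1}\|\le e^{o(\mathfrak p)}$, uniformly in $z$. ◀

*Proof.* Fix a weight $w$ other than the largest and split the space as $E_{\le w}\oplus E_{>w}$. Consider the involutive plane fields $\mathcal F_j(x)=\varphi_j'(x)^{-1}E_{>w}$, $j\in\mathbb N$.

Write $\varphi_1'(x)=(J_{ab})_{a,b=1,2}$ in this splitting. Near the origin $\mathcal F_j$ is the graph of a map $S_j(x):E_{>w}\to E_{\le w}$, where $S_0=0$ and

$$S_{j+1}(x)=\mathcal T\big(x,S_j(\varphi_1(x))\big),\qquad \mathcal T(x,S)=(J_{11}-SJ_{21})^{-1}(SJ_{22}-J_{12}).$$

Let $w'$ be the next weight after $w$. For any $\delta>0$ there is a norm in which $\|\varphi_1'(0)\|\le e^\delta$ and the linear map $\mathcal T(0,\cdot)$ has norm at most $e^{w-w'+2\delta}$.

Fix an integer $l\ge2$. Taking $\delta$ small, we find a small forward invariant neighborhood of the origin on which $\mathcal T(x,\cdot)$ maps the unit ball into itself and

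$$\|\partial_S\mathcal T\|\le\kappa,\qquad \|\varphi_1'\|\le L,\qquad L\ge1,\qquad \kappa L^l<1 .$$

There $S_j$ converges uniformly. For $i\le l$, the chain rule bounds the $i$-th derivative of $S_{j+1}$ by $\kappa L^i$ times the supremum of that of $S_j$, plus a polynomial in lower derivatives. By induction on $i$, these derivatives are bounded uniformly in $j$. Hence $S_j$ converges locally in $C^{l-1}$.

Every bounded set enters this neighborhood under some $\varphi_i$, and $\mathcal F_{i+j}=\varphi_i^*\mathcal F_j$. Since $l$ is arbitrary, $\mathcal F_j$ converges locally with all derivatives to a smooth involutive field $\mathcal F^w$ invariant under $\varphi_1$.

The field $\varphi_s^*\mathcal F^w$ is also invariant under $\varphi_1$ and equals $E_{>w}$ at the origin. By uniqueness of the fixed point of the contraction it equals $\mathcal F^w$ near the origin, and then everywhere. Thus $\mathcal F^w$ is invariant under the flow.

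The fields $\mathcal F^w$ are nested because their approximations are. By the Frobenius theorem, choose $z_w$ to be first integrals of $\mathcal F^w$ whose differential at $0$ is the projection on $E_w$. For the largest weight take the projection itself. Invariance of the fields gives the triangular form of $g$.

The variational equation now has matrix $G+\Delta$, where $\Delta=O(\|\varphi_{\mathfrak p}(z)\|)$ is block lower triangular. Its diagonal blocks give (12). If $\Delta_0$ is the block diagonal part of $\Delta$, then

$$\partial_{\mathfrak p}R=(G+\Delta)R-R(G+\Delta_0)+\Delta-\Delta_0 .$$

On strictly block lower triangular matrices the operator $R\mapsto GR-RG$ is Hurwitz, and $\Delta\to0$ uniformly. Hence $R_{\mathfrak p}\to0$ uniformly. The last assertion follows from (12), because $G_w+wI$ has purely imaginary spectrum. ∎

*Proof of Proposition 3.1.* We use the notation of [1]. By S.3, $d=0$ is mapped to $d_{\mathfrak p}=0$. Let $\mathfrak p\ge\sigma(\|(x,d)\|)$. The segment from $(x_{\mathfrak p},0)$ to $(x_{\mathfrak p},d_{\mathfrak p})$ lies in the range of the transformation. By SI-contraction it also lies in the set $\|\Gamma_{\mathfrak p}(\cdot)\|\le\mu(\mathfrak p)$, and so in the ball of radius $\mu(\mathfrak p)$.

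On this segment, AVS.1 and AVS.5 put the Jacobian of the transformed plant within $\phi(\mathfrak p)$ of the linearized limit, at all times. The transformed plant is time-invariant, so the limit matrices are constant. They form a detectable pair by AVS.4. This proves A.2, and SI-contraction gives the state part of A.1.

The inequality defining an asymptotic symmetry gives $H_\infty(t,0,0)=0$ when evaluated at $\mathfrak p=0$ and $(x,d)=0$. It then gives $\Psi^y_{\mathfrak p}(H(x))=H_\infty(0,x_{\mathfrak p},0)+o(1)\to0$, uniformly on bounded sets. Every compact set of outputs is covered by the image of a compact set under $H$. This completes A.1.

Finally, the mean value theorem and S.3 give

$$\omega^{-1}\|T_{\mathfrak p}(x)(F(x,d)-F(x,0))\|\le(\|B_\infty\|+\phi(\mathfrak p))\,\pi_2(\mathfrak p)\,\pi_3(\|d\|),$$

while S.2 gives $\|T_{\mathfrak p}(x)^{-1}\|\le\pi_1(\mu(\mathfrak p))/\pi_2(\mathfrak p)$ for large $\mathfrak p$. Their product yields (5). ∎

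*Proof of Theorem 4.1.* Let $x_0$ be a point without a chain form.

*Step 1: the limit is graded.* At the origin A.2 reads

$$A_\infty=\lim e^{-\mathfrak p}e^{\mathfrak pG}\,\partial_xF(0,0)\,e^{-\mathfrak pG},\qquad C_\infty=\lim e^{\mathfrak pG^y}H'(0)\,e^{-\mathfrak pG}.$$

These limits are unchanged by a shift of $\mathfrak p$, so

$$GA_\infty-A_\infty G=A_\infty,\qquad G^yC_\infty=C_\infty G.\tag{13}$$

Thus $A_\infty$ lowers weights by one and $C_\infty$ preserves them. In particular $A_\infty$ is nilpotent, so the detectable pair $(C_\infty,A_\infty)$ is observable.

Choose a basis $\eta_1,\dots,\eta_q$ of output covectors, with $\eta_j$ supported on a single weight $w_j$. By the usual selection of observability chains, there are $\nu_j\ge0$ such that the covectors $\eta_jC_\infty A_\infty^i$, $i<\nu_j$, form a basis. Each is supported on the weight $w_j+i$. If $\bar w$ is the largest weight of $G$, it follows that

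$$w_j+i\le\bar w\qquad(i<\nu_j).\tag{14}$$

*Step 2: adapted coordinates.* Apply Lemma A.1 to both generators, and denote the flows in the two charts by $\varphi_{\mathfrak p}$ and $\varphi^y_{\mathfrak p}$. For some $\mathfrak p_0$, the group carries neighborhoods of $x_0$ and $H(x_0)$ into the regions where the lemma holds. Use the charts composed with $\Psi_{\mathfrak p_0}$ as coordinates, rescale time by $e^{\mathfrak p_0}$, and count the parameter from $\mathfrak p_0$. The plant becomes $\dot z=f(z,d)$ with output $h(z)$, on a neighborhood $\Omega$ of a point $z_0$. Write $f(z)=f(z,0)$.

The transformed plant is the image of $(e^{-\mathfrak p}f,h)$ under the two flows. Its Jacobians still tend to $A_\infty$ and $C_\infty$. Indeed, the charts are tangent to the identity, and their second derivatives enter multiplied by $e^{-\mathfrak p}\varphi_{\mathfrak p}'f$, which tends to zero by (11). The index (4) changes only by factors bounded above and below.

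*Step 3: the plant is triangular.* The state Jacobian of the transformed plant is

$$e^{-\mathfrak p}\big[\varphi_{\mathfrak p}'\,f'+L_f\varphi_{\mathfrak p}'\big](\varphi_{\mathfrak p}')^{-1}.$$

The term containing $L_f$ is block lower triangular. Conjugate by $I+R_{\mathfrak p}\to I$ and read the strictly upper blocks. Treat the output Jacobian in the same way. On $\Omega$ we obtain

$$e^{-\mathfrak p}\Lambda_{\mathfrak p,w}\,\partial_vf_w\,\Lambda_{\mathfrak p,v}^{-1}\to(A_\infty)_{wv}\ \ (v>w),\qquad \Lambda^y_{\mathfrak p,w}\,\partial_vh_w\,\Lambda_{\mathfrak p,v}^{-1}\to(C_\infty)_{wv}.\tag{15}$$

Up to subexponential factors, the left sides are scaled by $e^{(v-w-1)\mathfrak p}$ and $e^{(v-w)\mathfrak p}$. Hence $\partial_vf_w=0$ for $v>w+1$, and $\partial_vh_w=0$ for $v>w$.

Say that a function $\psi$ on $\Omega$ has *order at most* $w$ if $\partial_v\psi=0$ for all $v>w$. By what we have just shown, $L_f\psi$ then has order at most $w+1$. If $w$ and $w+1$ are weights, moreover,

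$$\partial_{w+1}L_f\psi=\partial_w\psi\;\partial_{w+1}f_w.\tag{16}$$

*Step 4: the chains.* Put $Y_j=\eta_j\varphi^y_{\mathfrak p}$ and $Z_{j,i}=L_f^i(Y_j\circ h)$ for $i<\nu_j$. Then $Z_{j,i}$ has order at most $w_j+i$. Iterate (16), insert $\Lambda^{-1}\Lambda$ between consecutive factors, and use (15). This gives

$$e^{-i\mathfrak p}\,\partial_{w_j+i}Z_{j,i}\;\Lambda_{\mathfrak p,w_j+i}^{-1}\longrightarrow\eta_jC_\infty A_\infty^i .$$

Grouped by the value of $w_j+i$, the functions $Z_{j,i}$ have a block triangular Jacobian. For a fixed large $\mathfrak p$ its diagonal blocks are invertible at $z_0$. So they are coordinates near $z_0$.

Let $u=f(z,d)-f(z,0)$. Suppose that $u_w=0$ for all $w\le\bar w-1$, all $z\in\Omega$ and all $d$. By (14), each $Z_{j,i}$ with $i<\nu_j-1$ has order at most $\bar w-1$, so its derivative along $u$ vanishes. This is a chain form at $x_0$, contrary to the hypothesis.

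*Step 5: the lower bounds.* There are therefore $z$, $d$ and $w\le\bar w-1$ with $u_w\ne0$. At this pair, (11) gives for large $\mathfrak p$

$$\beta_{\mathfrak p}\ge c\,e^{(\bar w-1-w)\mathfrak p}\,\|\Theta_{\mathfrak p,\bar w}^{-1}\|\,\|\Theta_{\mathfrak p,w}u_w\|\ge e^{-o(\mathfrak p)}.\tag{17}$$

This proves (i). It also proves (ii) when $w<\bar w-1$, so let $w=\bar w-1$.

If the group is hyperbolic, the perturbation in (12) decays exponentially. With $N_w=G_w+wI$ we then have $\Theta_{\mathfrak p,w}=e^{\mathfrak pN_w}(Q_w+O(e^{-c\mathfrak p}))$ for some invertible $Q_w$. The semisimple part of $N_w$ generates a bounded group and its nilpotent part generates a polynomial one. Hence $\liminf\|e^{\mathfrak pN_w}Q_wu_w\|>0$. Also $\det\Theta_{\mathfrak p,\bar w}$ is bounded, so $\|\Theta_{\mathfrak p,\bar w}^{-1}\|\ge c$. Now (17) gives (ii).

If $q=1$, the basis of Step 1 is a single chain with $n$ distinct weights. All blocks are then scalar, and $(A_\infty)_{w\bar w}\ne0$. By (15), $|\Theta_{\mathfrak p,w}\Theta_{\mathfrak p,\bar w}^{-1}|\ge c$, and (17) again gives (ii).

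*Step 6: the converse.* Dilate $z_{j,i}$ with weight $n+1-\nu_j+i$ and $Y_j$ with weight $n+1-\nu_j$. The equations $\dot z_{j,i}=z_{j,i+1}$ and $Y_j=z_{j,0}$ are invariant. The last state of each chain has the largest state weight, $n$. So the transformed Jacobians of the last equations are $O(e^{-\mathfrak p})$ on bounded sets, as are those of the outputs with $\nu_j=0$. The limit consists of observable chains of integrators.

The disturbance acts only at weight $n$, whence $\beta_{\mathfrak p}=O(e^{-\mathfrak p})$. As in Step 2, returning to the original coordinates preserves these properties, up to a linear change of the limit pair. ∎

*Proof of Corollary 4.1.* The vectors $u$ with $e^{-\mathfrak p}\|e^{-\mathfrak pG}\|\,\|e^{\mathfrak pG}u\|\to0$ form a linear subspace. It contains every $F(0,d)$, and hence the range of $B$. So the hyperbolic group with actions $e^{\mathfrak p(G-I)}$ and $e^{\mathfrak p(G^y-I)}$ is insensitive for the linear plant $(A,B,C)$. By Theorem 4.1(ii), that plant has a chain form at the origin.

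The covectors $Y_j'(0)$ with $\nu_j>k$ are independent and annihilate $CB,\dots,CA^{k-1}B$. There are thus at most $\max\{q-km,0\}$ of them. Summing over $k\ge0$ gives the bound on $n$. The sum is at most $q+q^2/(2m)\le(q+m)^2/(2m)$. ∎

*Proof of Theorem 5.1.* In a chain form, $z_{j,i}$ is the $i$-th time derivative of $Y_j(y(t))$. The state is therefore a locally Lipschitz function of finitely many output derivatives. Now (6) has the solutions

$$x(t)=(a,0,0,0),\ \ d=0,\qquad\text{and}\qquad x(t)=(a,0,a^2t,-a),\ \ d=(1,0).$$

At $t=0$ their states differ by $|a|$, while their outputs and all output derivatives differ by at most $a^2$. Letting $a\to0$ excludes a chain form at the origin.

We verify the hypotheses of [1], with $\Gamma_{\mathfrak p}$ the identity.

*Contraction.* Since $\partial_s(a_s^{-2})=2/(1+a_s^2)$ for $a\neq0$, and $0\le1-\rho_s(a)\le s\,k(a)$, we have for $s>0$

$$|a_s|\le|a|,\qquad a_s^2\le\frac{1+a^2}{2s},\qquad \Big|\frac{1-\rho_s(a)}a\Big|\le\frac s2.\tag{18}$$

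Take $\sigma(r)=r^4$. If $\mathfrak p\ge\sigma(\|(x,d)\|)$, then (7) and (18) give

$$\|(\tilde x,\tilde d)\|\le\min\Big\{\mathfrak p^{1/4},\Big(\frac{1+\sqrt{\mathfrak p}}{2\mathfrak p}\Big)^{1/2}\Big\}+M(1+\mathfrak p)\,\mathfrak p^{1/4}e^{-\mathfrak p}.$$

The right side is bounded and tends to zero, so it is dominated by a continuous function $\mu$ decreasing to zero. The group is SI-contracting, and its clock $e^{4\mathfrak p}t$ is UU-transforming.

*The limit.* Take $F_\infty(x,d)=(0,\,x_4+x_1d_1,\,x_1^2d_1,\,0)$ and $H_\infty=H$. By (9), the transformed plant differs from this one only by $e^{-4\mathfrak p}\tilde d_2e_4$. Both inequalities defining a variational asymptotic symmetry hold with the comparison function $(1+r)e^{-4\mathfrak p}$. This proves AVS.1. The linearization of the limit is the observable pair $(C,A)$ of Section VI-B, with $B_\infty=0$ and $D_\infty=0$. This gives AVS.4, and AVS.5 holds because the limit is smooth and time-invariant.

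*The inverse.* The backward flow of (8) solves $\dot x_1=x_1k$, $\dot x_2=(k/x_1)x_3$, $\dot x_3=2kx_3$, with $k=k(x_1)$. Its variational equations are

$$\dot v_1=(x_1k)'v_1,\qquad \dot v_2=(k/x_1)v_3+(k/x_1)'x_3v_1,\qquad \dot v_3=2kv_3+2k'x_3v_1 .$$

Here $0\le k\le1$ and $0\le(x_1k)'\le2$, while $k'$, $k/x_1$ and $(k/x_1)'$ are bounded. Thus $x_3$ and $v_1$ grow at most like $e^{2s}$, and $v_2,v_3$ at most like $e^{4s}$. Composing with the inverse dilation, we get for all $\bar x$

$$\|(\Psi^x_{-\mathfrak p,-\mathfrak p})'(\bar x)\|\le M(1+\|\bar x\|)\,e^{5\mathfrak p}.\tag{19}$$

So S.2 and S.3 hold with $\pi_1(r)=M(1+r)$, $\pi_2(\mathfrak p)=e^{-5\mathfrak p}$ and $\pi_3(r)=r$. ∎

*Proof of Theorem 6.1.* For $|a|\le1/2$, the point $x^a=(a,0,0,0)$ is an equilibrium of the undisturbed plant. Write $T=T_{\mathfrak p}(x^a)$, and evaluate $F_{\mathfrak p}'$ and $H_{\mathfrak p}'$ at $\Psi^x_{\mathfrak p}(x^a)$. By A.2, uniformly in $a$,

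$$F_{\mathfrak p}'=e^{-\mathfrak p}(Te_2)(e_4^\top T^{-1})\longrightarrow A_\infty.\tag{20}$$

*Step 1: the static gain.* Since $K$ has three columns, there is a row $\ell\ne0$ with $\ell K=0$. Since $A_\infty-KC_\infty$ is invertible, $\ell A_\infty\ne0$. By (20), $A_\infty$ has rank one and, for large $\mathfrak p$,

$$|\ell Te_2|\ge c\,\|Te_2\|.\tag{21}$$

Linearize the plant and (3) at $x^a$, with $d_2=0$. The error $\zeta=x-\hat x$ obeys

$$T\dot\zeta=Te_2\,\zeta_4-e^{\mathfrak p}KH_{\mathfrak p}'T\zeta+T(ae_2+a^2e_3)\,d_1 .$$

For large $\mathfrak p$ this system is exponentially stable for all the $a$ considered, because $F_{\mathfrak p}'-KH_{\mathfrak p}'$ is then Hurwitz. Multiplying its steady-state equation by $\ell$, we find that the static gain from $d_1$ to $\zeta_4$ has modulus

$$g(a)=\Big|a+a^2\,\frac{\ell Te_3}{\ell Te_2}\Big|.\tag{22}$$

The disturbance $d=(\delta\cos\theta t,0)$ admits the periodic solution

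$$x(t)=x^a+\delta\,\theta^{-1}\sin(\theta t)\,(ae_2+a^2e_3).$$

For fixed $\mathfrak p,a,\theta$ and small $\delta$, the pair $(x,d)$ stays in the unit ball. By exponential stability and the implicit function theorem, the observer has a periodic solution whose error is the linear response up to $O(\delta^2)$. Letting $\delta\to0$ and then $\theta\to0$ gives $\mathcal G(\omega)\ge g(a)$.

*Step 2: weights.* Write $A_\infty=bv^\top$. The first identity in (13) gives $Gb=-rb$ and $v^\top G=-(r+1)v^\top$ for a real $r$. So $r$ and $r+1$ are both weights, and every $E_w$ has dimension at most three. Therefore

$$\|e^{sG}\|+\|e^{\pm s(G_r+rI)}\|\le M(1+s)^2\qquad(s\ge0).\tag{23}$$

For small $a$, let $u^2(a)$ and $u^3(a)$ represent the tangent vectors $e_2$ and $e_3$ at $x^a$ in the chart of Lemma A.1. Then $Te_i=(I+o(1))\Lambda_{\mathfrak p}u^i(a)$, uniformly in $a$. For fixed $a$, the lowest weight at which $u^i(a)$ has a nonzero component determines both the exponential rate of $Te_i$ and the subspace $E_w$ that its direction approaches.

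By (20), the line spanned by $Te_2$ tends to $\mathbb Rb\subset E_r$. So the lowest weight of $u^2(a)$ is $r$. This holds at $a=0$ too, and hence $\|u^2_r(a)\|\ge c$ for small $a$.

Again by (20), $e^{-\mathfrak p}\|T^{-1}\|\,\|Te_2\|\ge c$ for large $\mathfrak p$. Assumption A.3 with $d=(1,0)$ now shows that $\|T(ae_2+a^2e_3)\|/\|Te_2\|$ is bounded in $\mathfrak p$ for each fixed $a$. So for $a\ne0$ the vector $u^3(a)$ has no component of weight below $r$. Uniformly for small $a\ne0$ and large $\mathfrak p$, we conclude that

$$\frac{\|Te_3\|}{\|Te_2\|}\le M\,(1+\|\Theta_{\mathfrak p,r}\|)\,\|\Theta_{\mathfrak p,r}^{-1}\|.\tag{24}$$

*Step 3: choice of the equilibrium.* Take $a=\epsilon_0\,\mathfrak p^{-5}$, where $\epsilon_0>0$ is a small constant. Let $z(s)$ be the group orbit of $x^a$ in the chart, and $Z(s)=\max_{[0,s]}\|z\|$. For $s\le\mathfrak p$, variation of constants and (23) give

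$$Z(s)\le M\mathfrak p^2a+M\mathfrak p^3Z(s)^2 .$$

For small $\epsilon_0$, continuity in $s$ yields $Z(\mathfrak p)\le2M\mathfrak p^2a=2M\epsilon_0\,\mathfrak p^{-3}$.

Apply variation of constants to (12) and to the equation for the inverse. This gives

$$\max_{s\le\mathfrak p}\|\Theta_{s,r}^{\pm1}\|\le M\mathfrak p^2+M\epsilon_0\max_{s\le\mathfrak p}\|\Theta_{s,r}^{\pm1}\|.$$

Hence $\|\Theta_{\mathfrak p,r}^{\pm1}\|\le M\mathfrak p^2$ if $\epsilon_0$ is small enough. By (21), (22) and (24), for large $\mathfrak p$,

$$\mathcal G(\omega)\ge a\,(1-M\mathfrak p^4a)\ge\tfrac12\,\epsilon_0\,\mathfrak p^{-5}.$$

Since $\mathfrak p=\ln\omega$, the theorem follows. ∎

*Proof of Theorem 6.2.* By (9) and (10), the error $\varrho=\tilde x-\chi$ satisfies

$$\frac{d\varrho}{d\tilde t}=(A-KC)\varrho+e^{-5\mathfrak p}\big(0,\ \tilde x_1d_1,\ \tilde x_1^2d_1,\ \omega^{-1}d_2\big).$$

For $|x_1|\le1$, (18) gives $\tilde x_1^2\le|\tilde x_1|\le s^{-1/2}$. Hence, from every initial state,

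$$\limsup_{t\to+\infty}\|\varrho(t)\|\le M e^{-5\mathfrak p}\big(s^{-1/2}+\omega^{-1}\big)\sup_t\|d(t)\|.\tag{25}$$

In case (i), the estimate of [1] is $\Psi^x_{-\mathfrak p,-\mathfrak p}(\operatorname{sat}_{\mu(\mathfrak p)}\chi)$. The saturation is uniformly bounded and $1$-Lipschitz, and it fixes $\tilde x$ for $\mathfrak p\ge1$. By (19), $\|x-\hat x\|\le Me^{5\mathfrak p}\|\varrho\|$. Now (25) with $s=\mathfrak p=\frac14\ln\omega$ proves (i).

In case (ii), $\|x-\hat x\|=e^{5\mathfrak p}|\varrho_4|$, and (25) gives the bound $M/\omega$. Moreover $0<\partial_aa_s\le1$ and $|k'(a)|\le2|a|$, so $|\partial_a\rho_s|\le2s|a|$. Together with $1-\rho_s\le sa^2$, this gives $|\partial_a((1-\rho_s)/a)|\le3s$. The map $\Psi^y_{\mathfrak p,s}$ thus has Lipschitz constant $O(\omega^2)$ on the unit ball. The remaining coefficients are multiples of $\omega$ and of $e^{5\mathfrak p}=\omega^{5/4}$. ∎
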